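# On the Limits of Synthetic Control Methods for Medians

Claude

*Autonomous unpublished manuscript*

## Abstract

Shi, Sridhar, Misra and Blei justify synthetic control (SC) by modeling each group as a mixture of $R$ types of individuals. In their model, $R$ suitable donors reproduce a group's mean exactly. In their simulations, SC fails for medians. We ask whether the fault lies with medians or with the method.

We study worst-case squared error, averaged over the treated group and the treatment date, for outcomes in $[0,1]$ with densities between $1/2$ and $2$. (1) For $R\ge4$, long panels and small $\varepsilon$, the best SC weights need $\binom{R-1+\Theta(1/\varepsilon)}{R-1}$ groups to reach root mean squared error $\varepsilon$. (2) With $N$ groups and $T$ periods, a convex program that sees only medians has mean squared error $O(R/N+R/T)$. This is optimal when $T\ge N\ge R$. At $\varepsilon=1/R$, weights therefore need exponentially many groups, while order $R^3$ suffice. Without the density assumption, and for fixed $R\ge3$, the minimax rates are $N^{-1/(R-1)}+(\log T)/T$ for weights and $1/N+(\log T)/T$ for unrestricted estimators.

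## 1 Introduction

Synthetic control methods predict the untreated outcome of a *target* group by a weighted combination of *donor* groups [ADH10]. Shi et al. [Shi+22] explain why this can work. If groups differ only in their mix of individual types, then group means are linear in that mix. Weights that reproduce the target's mix reproduce its mean in every period.

Many published aggregates, including incomes and house prices, are medians. Suppose that Nevada has only individuals of type A, Utah has only type B, and California has half of each. Equal weights on the two donors recover California's mean. Table 1 shows that nothing recovers its median.

| | Density, world 1 | Median | Density, world 2 | Median |
|---|---|---|---|---|
| Nevada (A) | $(3/2,\ 1,\ 1/2)$ | $1/3$ | $(3/2,\ 1/2,\ 1)$ | $1/3$ |
| Utah (B) | $(1,\ 1/2,\ 3/2)$ | $2/3$ | $(1/2,\ 1,\ 3/2)$ | $2/3$ |
| California | $(5/4,\ 3/4,\ 1)$ | $\mathbf{4/9}$ | $(1,\ 3/4,\ 5/4)$ | $\mathbf{5/9}$ |

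**Table 1:** Each density is constant on the three thirds of $[0,1]$. The donors' medians agree in the two worlds, and the target's do not.

Exact identification thus does not extend to medians. Shi et al. see the failure in a simulation (their Figure 2) and attribute it to the nonlinearity of the median. This paper determines how much of their result survives approximately. How many donors does a median require, and are weights a good way to use them?

The main observation is that a median still supplies a linear equation. If a group has a continuous distribution function $F$ and median $M$, then $F(M)=1/2$. This equation is linear in $F$, and $F$ is linear in the group's mix. SC weights cannot exploit it, because the point at which $F$ is evaluated depends on the outcome. We obtain three results.

First, for outcomes with densities between $1/2$ and $2$, we find the minimax error of SC weights in long panels with at least four types. The bounds match up to absolute constants and show a curse of dimensionality in the number of types.

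Second, under the same density assumption, a convex program avoids this curse. Its error bound has the same order as the bound that weights achieve for means. It is optimal when there are at least as many periods as groups, and at least as many groups as types.

Finally, we drop the density assumption. For each fixed number of types $R\ge3$, we find both minimax rates in $N$ and $T$, and the gap persists.

**Organization.** Section 2 sets up the problem. Section 3 gives the first two results and their implications. Section 4 treats arbitrary bounded outcomes, and Section 5 lists what remains open. The appendices contain the proofs.

### 1.1 Related Work

This paper builds on the fine-grained model of [Shi+22]. Nazaret et al. [NSB23] bound the error for means when the target's mix is matched imperfectly. Our lower bound for weights holds even with a perfect match. Gunsilius [Gun23] applies SC weights to quantile functions, and Liu [Liu26] notes that this is misspecified for mixtures. Mixing the donors' distributions avoids the problem [Kat+23, Liu26], but requires more than their medians.

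Our error criterion follows the design-based analyses of Bottmer et al. [Bot+21] and Chen [Che23]. Chen proves that SC competes with the best fixed convex weights. We show that, for medians, the best weights can themselves be far from optimal.

The paper also relates to nonlinear matrix completion. For general smooth factor models, the exponent in the rate deteriorates with the latent dimension [Xia+21, SPD24]. Closest to us, Lee et al. [Lee+21] estimate matrices whose thresholded versions have low sign rank. They use randomly sampled noisy cells, absolute error and a nonconvex fit. We use their thresholding idea in Section 4. Wang and Wong [WW26] complete low-rank matrices of distributions from samples within cells, whereas we observe one number per cell.

Several tools are borrowed. The regularizer $\log\det(I+Z)$ and its use in online prediction come from Christiano [Chr14]; see also [HKS12, MHT18]. Lower bounds for linear approximation through orthogonal sinusoids appear in Barron [Bar93]. Counting sign patterns follows [GP86, SAJ04]. Our contributions are the reduction from medians to a semidefinite program, the mixture constructions, and the resulting matching bounds.

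## 2 Data and Problem Formulation

There are $N\ge5$ groups, $T\ge2$ periods and $R\ge2$ types. The letters $c$ and $C$ denote positive absolute constants.

### 2.1 Fine-Grained Potential Outcomes

Let $F_{jt}$ be the distribution function of the untreated outcome among individuals in group $j$ at time $t$.

**B1. (Invariant Mixtures)** There are probability vectors $p_j\in\mathbb R^R$ and distribution functions $F_t(\cdot\mid s)$ on $[0,1]$ such that
$$F_{jt}(y)=\sum_{s=1}^R p_j(s)\,F_t(y\mid s).$$

For outcomes in $[0,1]$, B1 follows from assumptions A1 and A2 of [Shi+22] when their minimal invariant set takes $R$ values. We call $p_j$ the *composition* of group $j$. The mechanisms $F_t(\cdot\mid s)$ may change arbitrarily over time.

**B2. (Regular Outcomes)** Each $F_t(\cdot\mid s)$ has a density on $[0,1]$ with values in $[1/2,2]$.

We say that a panel has *exact synthetic means* if every $p_j$ is a convex combination of the other compositions. The conclusion of [Shi+22, Theorem 1] then holds for every target, with convex weights.

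### 2.2 The Observed Data and the Estimand

The untreated median is $M_{jt}=\inf\{y:F_{jt}(y)\ge1/2\}$. Suppose group $j$ is treated at time $t$. Its treated median is observed, so estimating the effect amounts to estimating $M_{jt}$.

An *estimator* $\hat M_{jt}$ may use $N,T,R$, all medians before time $t$, and the donors' medians at time $t$. It observes neither compositions nor mechanisms. Its risk is
$$\frac1{NT}\sum_{j=1}^N\sum_{t=1}^T(\hat M_{jt}-M_{jt})^2. \tag{1}$$
This is the mean squared error of the estimated effect when the target and the date are chosen uniformly at random.

**Remark 1.** Some averaging over targets is necessary. In Table 1, adding copies of Nevada and Utah does not help California. If the assignment is not uniform but gives each cell probability at most $K/(NT)$, our upper bounds hold with an extra factor $K$.

## 3 Synthetic Controls for Medians

### 3.1 Weighting Estimators

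A *weighting estimator* has the form
$$\hat M_{jt}=\beta_{jt0}+\sum_{k\ne j}\beta_{jtk}M_{kt}, \tag{2}$$
where the coefficients are arbitrary functions of the earlier periods. The class includes classical SC, regression on donors with any penalty, difference-in-differences, and matching.

Let $\mathcal W$ be the minimax value of (1) over weighting estimators, under B1 and B2. Let $\mathcal A$ be the minimax value over all estimators. Define
$$m=\min\Big\{q\ge1:\ \binom{q+R-1}{R-1}\ge N\Big\}.$$
For fixed $R$, this integer has order $N^{1/(R-1)}$.

**Theorem 1.** (Limits of Weighting)

*(a) For every $T$, we have $\mathcal W\ge c/m^2$. This holds even if the coefficients may use the compositions and all earlier outcome distributions. If $N\ge4R$, it holds on panels with exact synthetic means.*

*(b) If $R\ge4$, then $\mathcal W\le C(1/m^2+N/T)$.*

The proof is in Appendix A. Since $m\le N$, the bounds match for $R\ge4$ and $T\ge N^3$. The lower bound gives each group's median a small oscillating component that is uncorrelated with every other group's median.

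### 3.2 An Estimator That Fits Distributions

We now fit a histogram to every cell, requiring the histograms to share a factor structure. Split $[0,1]$ into $N$ equal bins $I_1,\dots,I_N$. Let $Z$ be a symmetric matrix indexed by the groups $j$ and the period–bin pairs $(t,\ell)$. Define
$$f^Z_{jt}(y)=\sqrt{2RN}\,Z_{j,(t,\ell)}\quad(y\in I_\ell),\qquad F^Z_{jt}(y)=\int_0^y f^Z_{jt}.$$
Let $\mathcal K$ be the compact convex set of positive semidefinite $Z$ such that:

- $Z_{jj}\le1$ for every $j$;
- $\sum_\ell Z_{(t,\ell),(t,\ell)}\le1$ for every $t$;
- every $f^Z_{jt}$ is a probability density with values in $[1/2,2]$.

Number the cells $i=1,\dots,NT$ by period, and by group within each period. All cells preceding the treated cell are then available. To allow for measurement error, write $\tilde M_i\in[0,1]$ for the reported median. For cell $i$, solve
$$Z_i=\arg\min_{Z\in\mathcal K}\ \sum_{k<i}\Big(F^Z_k(\tilde M_k)-\frac12\Big)^2-16R\log\det(I+Z). \tag{3}$$
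The estimate $\hat M_i$ is the median of $F_i^{Z_i}$.

**Theorem 2.** (Optimal Prediction of Medians)

*(a) Assume B1 and B2, and let $\sigma^2=(NT)^{-1}\sum_i(\tilde M_i-M_i)^2$. The estimator defined by (3) has risk at most*
$$270\Big(\frac RN+\frac RT+\sigma^2\Big).$$
*It can be computed to accuracy $\delta$ with a number of arithmetic operations polynomial in $N,T,R$ and $\log(1/\delta)$.*

*(b) We have $\mathcal A\ge c\min\{1,\ R/N+1/T\}$. The bound $c\min\{1,R/N\}$ holds even with known compositions and exact synthetic means.*

The proof is in Appendix B. In particular, $\mathcal A$ has order $\min\{1,R/N\}$ whenever $T\ge N$.

### 3.3 Implications

**The number of donors.** Let $R\ge4$ and $T\ge N^3$, and let $\varepsilon$ be below a small absolute constant. Theorems 1 and 2 give the number of groups needed for risk $\varepsilon^2$.

| Estimators | Groups needed | At $\varepsilon=1/R$, for large $R$ |
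|---|---|---|
| Weighting | $\binom{R-1+\Theta(1/\varepsilon)}{R-1}$ | $e^{\Theta(R)}$ |
| All | $\Theta(R/\varepsilon^2)$ | $\Theta(R^3)$ |

**Means and medians.** For a panel of means under B1, a weighting estimator has risk at most $4R/N+4R/T$ (Appendix A.3). Theorem 2 gives the same order for medians. Linear aggregation is important to the SC weights, but it is not needed for this rate.

**The factor model.** The distributions have $R$ factors, but their medians need not have few factors even approximately. There are long panels satisfying B1 and B2 whose medians are at mean squared distance at least $c/m^2$ from every matrix of rank at most $N/2$ (Appendix A.1).

**Sample medians.** Suppose each reported median comes from $n$ independently sampled individuals. Under B2, Hoeffding's inequality gives $\Pr(|\tilde M_i-M_i|>x)\le2e^{-nx^2/2}$. Hence $\mathbb E\sigma^2\le4/n$, and the expected risk of (3) is $O(R/N+R/T+1/n)$.

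## 4 Outcomes Without Densities

Outcomes such as cigarette consumption have atoms, and their medians can jump as the composition changes. Let $\mathcal W_0$ and $\mathcal A_0$ be the two minimax risks under B1 alone, with exactly observed medians.

**Theorem 3.** (Arbitrary Bounded Outcomes) *For $R\ge3$,*
$$c\Big(\frac{N^{-1/(R-1)}}{R^2}+\frac{\log T}{T}\Big)\le\mathcal W_0\le C\Big(N^{-1/(R-1)}+\frac{R\log T}{T}\Big),$$
$$c\min\Big\{1,\ \frac RN+\frac{\log T}{T}\Big\}\le\mathcal A_0\le C\Big(\frac RN+\frac{R^2\log T}{T}\Big).$$
*The upper bound on $\mathcal W_0$ is attained with convex weights and no intercept.*

The proof is in Appendix C. For fixed $R$, both pairs of bounds match for all $N$ and $T$. Negative weights and intercepts therefore do not improve the rate of SC in this setting.

## 5 Discussion & Future Work

Exact identification in the fine-grained model does not extend from means to medians, but accurate prediction for most targets does. Under B2, with at least four types and long panels, attaining the optimal rate requires leaving the class of weighting estimators.

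These are worst-case results, and the constants are not optimized. They do not show that (3) improves on SC with a few dozen donors. The lower bounds for weights also do not cover methods whose coefficients use post-treatment donor outcomes, such as synthetic difference-in-differences.

Three questions remain. We have not determined $\mathcal W$ for short panels. The dependence on $R$ is unresolved in the terms involving $T$ and in $\mathcal W_0$. Finally, our estimator for $\mathcal A_0$ aggregates exponentially many models, and we do not know an efficient replacement.

## Appendix A: Proof of Theorem 1

In every lower bound we draw the panel at random. The worst-case risk is at least the expected risk.

### A.1 The lower bound

There are $\binom{m+R-1}{R-1}\ge N$ vectors of $R$ nonnegative integers with sum $m$. Choose distinct ones $\kappa_1,\dots,\kappa_N$ and set $p_j=\kappa_j/m$.

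Independently in each period, draw $u$ uniformly from $[-1/2,1/2]^R$ and an independent phase $\phi$ uniformly from $[0,2\pi]$. We suppress the index $t$. Put $\eta=1/(64\pi m)$ and
$$Q(v)=v+\eta\{\sin(16\pi mv+\phi)-\sin\phi\},\qquad \chi(y)=\min\{4y,\ 1,\ 4(1-y)\}.$$
Then $Q(0)=0$, $Q(1)=1$ and $3/4\le Q'\le5/4$. Define
$$F(y\mid s)=Q^{-1}(y)-u_s\chi(y)/8.$$
This function runs from $0$ to $1$, and its derivative lies in $[4/5-1/4,\ 4/3+1/4]$. So B2 holds.

The point $y_j=Q(1/2+\langle u,p_j\rangle/8)$ is within $1/16+2\eta<1/4$ of $1/2$. Thus $\chi(y_j)=1$ and $F_j(y_j)=1/2$, which gives
$$M_j=\frac12+\frac{\langle u,p_j\rangle}{8}-\eta\sin\phi+\eta\,\xi_j,\qquad \xi_j=\sin(2\pi\langle u,\kappa_j\rangle+\phi).$$

Averaging over $\phi$ shows that $\xi_j$ is orthogonal to every bounded function of $u$, and that
$$\mathbb E[\xi_j\xi_k]=\tfrac12\,\mathbb E\cos(2\pi\langle u,\kappa_j-\kappa_k\rangle)=\tfrac12\mathbf 1\{\kappa_j=\kappa_k\}.$$
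Similarly, $\mathbb E[\xi_j\sin\phi]=0$ because $\kappa_j\neq0$. Hence
$$\mathbb E[M_k\xi_j]=\frac\eta2\,\mathbf 1\{\kappa_j=\kappa_k\}. \tag{4}$$

Condition on the earlier periods. This fixes the coefficients in (2) and leaves the law of $(u,\phi)$ unchanged. The error $r=M_j-\hat M_j$ satisfies $\mathbb E[r\xi_j]=\eta/2$. By Cauchy–Schwarz, $\mathbb Er^2\ge\eta^2/2$, as required.

If $N\ge4R$, instead use two copies of each vertex of the simplex and $N-2R$ distinct non-vertex points $\kappa_j/m$. This panel has exact synthetic means. The argument applies to each of its $N-2R\ge N/2$ non-vertex targets. This proves (a). $\square$

For the claim about factor models, return to distinct $\kappa_j$. By (4) and Bessel's inequality, $\mathbb E(\sum_ja_jM_j)^2\ge\eta^2\|a\|^2/2$ for every vector $a$. By the law of large numbers, for large $T$ some panel has $MM^\top/T\succeq(\eta^2/4)I$. The Eckart–Young theorem then gives mean squared error at least $\eta^2/8$ for every approximation of rank at most $N/2$.

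### A.2 The upper bound

**Step 1: Medians are nearly polynomial.** Jackson's theorem in $L^1$ [DL93, Chapter 7] approximates a function of total variation one on $[0,1]$ to within $C/q$ by a polynomial of degree less than $q$. Let $\pi_q$ be such a polynomial for $\mathbf 1\{z<1/2\}$.

We have $M_{jt}=\int_0^1\mathbf 1\{F_{jt}(y)<1/2\}\,dy$. The substitution $z=F_{jt}(y)$ has $dy\le2\,dz$, so
$$\Big|M_{jt}-\int_0^1\pi_q(F_{jt}(y))\,dy\Big|\le\frac{C_1}{q}$$
for an absolute constant $C_1$. For fixed $t$, the integral is a polynomial of degree less than $q$ in $p_j$.

Let $V_q\subset\mathbb R^N$ be the space of evaluations of all such polynomials at $p_1,\dots,p_N$. It does not depend on $t$, and its dimension is at most
$$D_q=\binom{q+R-2}{R-1}=\prod_{h=1}^{R-1}\frac{q-1+h}{h}.$$
The definition of $m$ gives $D_m<N$. For $q\le m$, keep only the first three factors of $D_q/D_m$, which is possible since $R\ge4$. This gives
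$$D_q\le6Nq^3/m^3. \tag{5}$$

**Step 2: Weights from a projection.** Let $J$ be a set of groups, and let $\Pi$ be the orthogonal projection onto a subspace $V\subset\mathbb R^J$. Call $j$ *exceptional* if $\Pi_{jj}>1/2$. At most $2\dim V$ groups are exceptional.

For the others, set $\beta_{jk}=\Pi_{jk}/(1-\Pi_{jj})$ for $k\in J\setminus\{j\}$. For every $x\in\mathbb R^J$,
$$x_j-\sum_{k\ne j}\beta_{jk}x_k=\frac{((I-\Pi)x)_j}{1-\Pi_{jj}},\qquad \|\beta_j\|^2=\frac{\Pi_{jj}}{1-\Pi_{jj}}\le2\Pi_{jj}\le1. \tag{6}$$
The squared errors of the non-exceptional groups therefore sum to at most $4\operatorname{dist}(x,V)^2$.

**Step 3: Recursion on the exceptional groups.** Let $q_0$ be the largest power of two not exceeding $m$, and let $q_h=q_0/2^h$, stopping at $1$. Let $J_0$ contain all groups. Apply Step 2 to $V_{q_h}$ restricted to $J_h$, and let $J_{h+1}$ be the exceptional groups.

By (5), $|J_h|\le2D_{2q_h}\le96Nq_h^3/m^3$ for $h\ge1$. The last bound also holds for $|J_0|$, since $q_0>m/2$. At most $2D_1\le12N/m^3$ groups remain at the end. Give them $\beta_j=0$, so that each has squared error at most one. In every period, the total squared error is at most
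$$\sum_h\frac{4C_1^2|J_h|}{q_h^2}+\frac{12N}{m^3}\le\frac{CN}{m^2}.$$

**Step 4: Learning the weights.** We use the gradient descent argument of [CLW96]. Fix $j$, and let $x_t$ be the vector of donor medians, so that $\|x_t\|^2\le N$. Start from $w_1=0$, predict $\langle w_t,x_t\rangle$, and update by
$$e_t=\langle w_t,x_t\rangle-M_{jt},\qquad w_{t+1}=w_t-\frac{e_tx_t}{2N}.$$
This is a weighting estimator. With $e_t^*=\langle\beta_j,x_t\rangle-M_{jt}$,
$$N\big(\|w_t-\beta_j\|^2-\|w_{t+1}-\beta_j\|^2\big)\ge\tfrac34e_t^2-e_te_t^*\ge\tfrac12e_t^2-(e_t^*)^2.$$
Summing over $t$ gives
$$\sum_te_t^2\le2\sum_t(e_t^*)^2+2N\|\beta_j\|^2. \tag{7}$$
Sum over $j$ and divide by $NT$ to obtain (b). $\square$

### A.3 The benchmark for means

Under B1, every column of means lies in the space of linear functions of the compositions, which has dimension at most $R$. Apply Step 2 once, and set $\beta_j=0$ for the at most $2R$ exceptional groups. All other groups have zero error, and (6) gives $\sum_j\|\beta_j\|^2\le2R$. By (7), the risk is at most $4R/N+4R/T$.

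## Appendix B: Proof of Theorem 2

### B.1 The upper bound

Write $r_i(Z)=F_i^Z(\tilde M_i)-1/2$. Let $\Phi_i$ be the objective in (3), for $i=1,\dots,NT+1$, and let $\Phi_i^*$ be its minimum on $\mathcal K$.

**Step 1: A feasible matrix fits the data.** Let $\bar f_{t\ell}(s)$ be the average density of type $s$ on $I_\ell$ at time $t$. Let $Z^*$ be the Gram matrix of the vectors
$$p_j\qquad\text{and}\qquad b_{t\ell}=\bar f_{t\ell}/\sqrt{2RN}$$
in $\mathbb R^R$. We have $\|p_j\|^2\le1$. Since $\bar f_{t\ell}(s)\le2$ and $\sum_\ell\bar f_{t\ell}(s)=N$, we also have $\sum_\ell\|b_{t\ell}\|^2\le1$. The function $f_{jt}^{Z^*}$ is the histogram of the true density. Hence $Z^*\in\mathcal K$.

The functions $F_i^{Z^*}$ and $F_i$ agree at the bin endpoints, so they differ by at most $2/N$ everywhere. Therefore
$$|r_i(Z^*)|\le2/N+2|\tilde M_i-M_i|. \tag{8}$$

**Step 2: Changing a fitted distribution raises the objective.** Fix a cell $i=(j,t)$ and a point $y\in[0,1]$. Let $e$ be the coordinate vector of group $j$. Let $v$ have entries $\sqrt N\,|I_\ell\cap[0,y]|$ at the indices $(t,\ell)$, and zeros elsewhere. Then
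$$\|v\|\le1,\qquad F_i^Z(y)=\sqrt{2R}\;e^\top Zv.$$

For $Z\in\mathcal K$, put $H=I+Z$. The constraints on the diagonal give $e^\top He\le2$ and $v^\top Hv\le2$. For the second bound, we use that the norm of a positive semidefinite block is at most its trace. Thus, for every symmetric $\Delta$,
$$(e^\top\Delta v)^2\le4\,\|H^{-1/2}\Delta H^{-1/2}\|_F^2.$$
The squared norm on the right is the second derivative of $-\log\det(I+Z)$ in direction $\Delta$. The other terms of $\Phi_i$ are convex. So the second derivative of $\Phi_i$ in direction $\Delta$ is at least $4R(e^\top\Delta v)^2$ throughout $\mathcal K$.

Take $\Delta=Z-Z_i$. The first derivative at $Z_i$ in this direction is nonnegative, so Taylor's theorem gives
$$\Phi_i(Z)\ge\Phi_i^*+\big(F_i^Z(y)-F_i^{Z_i}(y)\big)^2\qquad(Z\in\mathcal K,\ y\in[0,1]). \tag{9}$$

**Step 3: Summing the errors.** Apply (9) at $y=\tilde M_i$. For every $Z\in\mathcal K$,
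$$\Phi_{i+1}(Z)\ge\Phi_i^*+\big(r_i(Z)-r_i(Z_i)\big)^2+r_i(Z)^2\ge\Phi_i^*+\tfrac12r_i(Z_i)^2.$$
On $\mathcal K$ we have $0\le\log\det(I+Z)\le\operatorname{tr}Z\le N+T$. Minimizing over $Z$ and telescoping gives
$$\tfrac12\sum_ir_i(Z_i)^2\le\Phi^*_{NT+1}-\Phi^*_1\le\sum_ir_i(Z^*)^2+16R(N+T).$$

The fitted density is at least $1/2$, so $|\hat M_i-\tilde M_i|\le2|r_i(Z_i)|$. Hence
$$(\hat M_i-M_i)^2\le8r_i(Z_i)^2+2(\tilde M_i-M_i)^2.$$
Combining these bounds with (8), the risk is at most
$$\frac{128}{N^2}+130\sigma^2+256\Big(\frac RN+\frac RT\Big).$$
The stated bound follows because $1/N^2\le R/(10N)$.

**Step 4: Computation.** Problem (3) is a determinant maximization problem of polynomial size. It has an explicit strictly feasible point. Take the Gram matrix of the scalars $1/\sqrt2$ for groups and $1/\sqrt{RN}$ for period–bin pairs, and add $I/(4N)$. Every histogram then equals $1$, and every inequality has slack at least $1/(4N)$.

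Interior-point methods [VBW98] therefore find a feasible point within $\delta^2/4$ of the optimal value in polynomially many operations. By (9), its fitted distribution function is uniformly within $\delta/2$ of $F_i^{Z_i}$. Its median is then within $\delta$ of $\hat M_i$. $\square$

### B.2 The lower bound

Form $b=\min\{\lfloor R/2\rfloor,\lfloor N/5\rfloor\}$ disjoint pairs of types. For each pair, create two copies of each donor in Table 1 and one evenly mixed group. Make any remaining groups further copies of a pure donor, and give unused types the uniform distribution. The panel has exact synthetic means.

Independently for each pair and period, choose one of the two worlds of Table 1 with equal probability. Each mixed group has median $4/9$ or $5/9$, independently of all other cells. Its expected squared error is at least $1/324$. The expected risk is thus at least $b/(324N)\ge c\min\{1,R/N\}$.

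For the term $1/T$, use world 1 throughout. Let each group independently be pure type A or pure type B, with equal probability. In the first period, its median is $1/3$ or $2/3$, independently of the available data. The expected risk is at least $1/(36T)$. The larger of the two bounds gives (b). $\square$

## Appendix C: Proof of Theorem 3

Put $d=R-1\ge2$.

### C.1 Lower bounds

The bound $c\min\{1,R/N\}$ follows from Theorem 2. For the other bounds we use binary outcomes. Given $u\in[0,1]^R$ and $b\in[0,1]$, let $\Pr(Y=1\mid s)=(1+u_s-b)/2$. Then
$$M_j=\mathbf 1\{b<\langle u,p_j\rangle\}.$$

**The term $(\log T)/T$.** Let $u=(1,0,\dots,0)$ and $p_j=(x_j,1-x_j,0,\dots,0)$, with the $x_j$ independent and uniform on $[0,1]$. Let $b$ run through the dyadic fractions level by level: $\frac12;\ \frac14,\frac34;\ \frac18,\dots$. The panel contains $\lfloor\log_2(T+1)\rfloor$ complete levels.

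At each level, exactly one threshold bisects the dyadic interval known to contain $x_j$. In that period, $M_j$ is a fair bit given the available data. Every estimator therefore has expected risk at least $\lfloor\log_2(T+1)\rfloor/(4T)$.

**Weighting estimators.** Use the distinct compositions $p_j=\kappa_j/m$ of Appendix A.1. Draw $(u,b)$ uniformly and independently in each period. Given the past, the error for target $j$ is $r=\sum_ka_kM_k-\beta_0$, with fixed coefficients and $a_j=1$. For $n\ne0$, its $n$th Fourier coefficient in $b$ is
$$c_n(u)=\frac1{2\pi\mathrm in}\sum_ka_k\Big(1-e^{-2\pi\mathrm in\langle u,\kappa_k\rangle/m}\Big).$$

Let $n\ge Rm$, and consider the cube $[0,\lfloor n/m\rfloor m/n]^R\subset[0,1]^R$. Its volume is at least $(R/(R+1))^R\ge1/e$. Its side is a multiple of $m/n$, so the $N$ exponentials and the constant function are orthogonal on it. Keeping only the term $k=j$ gives $\mathbb E|c_n(u)|^2\ge1/(4\pi^2en^2)$. Since $c_{-n}=\overline{c_n}$, Parseval's identity gives
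$$\mathbb Er^2\ge2\sum_{n\ge Rm}\frac1{4\pi^2en^2}\ge\frac1{54Rm}.$$
Finally, $\binom{q+d}{d}\ge(1+q/d)^d$ implies $m\le dN^{1/d}$. The expected risk is thus at least $N^{-1/d}/(54R^2)$.

### C.2 Tools for the upper bounds

We use four published results.

1. **Exponential weights** [CL06, Section 3.3]. Suppose the outcomes and the predictions of $K$ experts lie in $[0,1]$. There are convex weights, depending only on past rounds, whose cumulative squared loss exceeds that of the best expert by at most $2\log K$.
2. **Packing** [Hau95]. Consider a family of sets of VC dimension at most $d$ in a probability space, and let $0<\delta\le1$. A subfamily whose pairwise symmetric differences have measure greater than $\delta$ has at most $e(d+1)(2e/\delta)^d$ members.
3. **One-inclusion prediction** [HLW94]. A binary class of VC dimension at most $R$ has a prediction rule with the following property. On any finite set labeled by a member of the class, predicting each label from all the others makes at most $R$ mistakes.
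4. **Sign patterns** [War68]. A list of $K$ real polynomials of degree at most $D$ in $v\le K$ variables has at most $(4eDK/v)^v$ sign patterns without zeros.

For $y\in[0,1)$, define $\theta_{ty}(s)=1/2-F_t(y\mid s)$. Then
$$B^y_{jt}:=\mathbf 1\{M_{jt}>y\}=\mathbf 1\{\langle p_j,\theta_{ty}\rangle>0\},\qquad M_{jt}=\int_0^1B^y_{jt}\,dy. \tag{10}$$

### C.3 The upper bound for weights

The sets $E_j=\{(t,y):B^y_{jt}=1\}$ have VC dimension at most $d$. To see this, fix $R$ pairs $(t_h,y_h)$. The vectors $z_j=(\langle p_j,\theta_{t_hy_h}\rangle)_{h\le R}$ lie in an affine hyperplane $\{z:\langle a,z\rangle=\gamma\}$ with $a\ne0$. Changing signs if necessary, either $\gamma<0$, or $\gamma=0$ and some $a_h>0$. In both cases, no $z_j$ is positive exactly on $\{h:a_h>0\}$. So the pairs are not shattered.

Under the uniform measure on $(t,y)$, the distance between $E_j$ and $E_k$ is $T^{-1}\sum_t|M_{jt}-M_{kt}|$. Let $\delta_j$ be the distance from group $j$ to the nearest other group. By Tool 2, the fraction of groups with $\delta_j>\delta$ is at most $(\delta_*/\delta)^d$, where
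$$\delta_*=2e\big(e(d+1)/N\big)^{1/d}\le16N^{-1/d}.$$
Integrating over $\delta$ and using $d\ge2$ shows that the average of the $\delta_j$ is at most $2\delta_*$.

For each target, apply Tool 1 with the donors as experts. Squared differences of medians are at most their absolute differences. The risk is therefore at most
$$32N^{-1/d}+\frac{2\log N}{T}.$$
This suffices when $N\le T^d$. Otherwise, split the groups into blocks with sizes in $[T^d,2T^d)$ and apply the same estimator within each block.

### C.4 The upper bound for all estimators

We first prove, for any number $N\ge2$ of groups, the risk bound
$$\frac{2R}{N}+\frac{CR^2\log N}{T}. \tag{11}$$
It is trivial for $N\le R$, so assume $N>R$.

**Step 1: A finite list of models.** Call $A=(a_1,\dots,a_N)\in(\mathbb R^R)^N$ *generic* if all its $R\times R$ minors are nonzero. Let $\mathcal H(A)$ be the set of vectors $(\mathbf 1\{\langle a_j,\theta\rangle>0\})_{j\le N}$, where $\theta$ ranges over vectors with all $\langle a_j,\theta\rangle\ne0$. This class of homogeneous halfspaces has VC dimension at most $R$.

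For generic $A$, the signs of the minors determine $\mathcal H(A)$. Indeed, by separation and Carathéodory's theorem, a sign vector $\epsilon\in\{\pm1\}^N$ is unattainable exactly when zero lies in the convex hull of some $R+1$ of the vectors $\epsilon_ja_j$. By Cramer's rule, the signs of the minors decide this.

Apply Tool 4 with $v=RN$, $D=R$ and $K=N^R$, listing minors with repetition. The logarithm of the number of classes $\mathcal H(A)$ is at most $CR^2N\log N$.

One of these classes contains every true column $(B^y_{jt})_{j\le N}$. There are only finitely many distinct columns. For each, subtract a small positive constant from all coordinates of a corresponding $\theta_{ty}$. This preserves the column and makes all inner products nonzero. A sufficiently small generic perturbation of $(p_1,\dots,p_N)$ then preserves all the columns.

**Step 2: Aggregation.** Fix $y$ and a set $G$ of $\lfloor N/2\rfloor$ groups. Each class $\mathcal H(A)$ defines an expert that predicts $B^y_{jt}$, for $j\notin G$, from $(B^y_{kt})_{k\in G}$ by Tool 3. The expert predicts zero if these labels are inconsistent with its class.

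Aggregate the experts by Tool 1 over the cells $(j,t)$ with $j\notin G$, ordered by period and then by group. The resulting prediction $\hat B^{y,G}_{jt}$ uses only data available to an estimator. Let $\hat M_{jt}$ be the average of $\int_0^1\hat B^{y,G}_{jt}\,dy$ over all $G$ not containing $j$.

**Step 3: The risk.** Choose the pair $(G,j)$ uniformly subject to $j\notin G$. Given $G\cup\{j\}$, the group $j$ is uniform in this set. By Tool 3, for every $t$ and $y$, the expert whose class contains the true columns errs with probability at most $R/(|G|+1)\le2R/N$.

For each $(y,G)$, aggregation adds at most $CR^2N\log N$ to the total loss over at least $NT/2$ cells. Jensen's inequality and (10) now give (11).

This proves the upper bound on $\mathcal A_0$ when $N\le T$. If $N>T$, split the groups into blocks with sizes in $[T,2T)$ and apply (11) within each block. The risk is then at most $2R/T+CR^2\log(2T)/T$, which is of the required order. $\square$
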